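# Implicit Regularization Paths Without Freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under asymptotic freeness, an ensemble of ridge or ridgeless fits on random subsamples behaves like one ridge fit on all the data. We ask what remains of this equivalence without freeness, for instance for neural tangent kernels in fixed dimension, where a single ridgeless fit is inconsistent.

For general features, we show that the mean of a subsample fit is exactly a ridge smoother with an operator-valued penalty. We bound this penalty above and below using arithmetic and harmonic means of the Gaussian process posterior variance.

For every kernel of Sobolev type in dimension $d\ge3$, we then determine the ensemble risk up to constant factors. The constants are uniform over all square-integrable targets, noise levels, sample sizes, subsample sizes, ensemble sizes and penalties, including zero. As a result, tuned ensembles of interpolants match tuned kernel ridge regression on every target and attain minimax rates. A single interpolant has limiting excess risk of the order of the noise variance, which proves the predicted tempered overfitting of these kernels. The dimension condition is sharp: for smooth kernels in dimensions one and two, ridgeless ensembles have infinite risk.

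## 1 Introduction

A common way to use a neural representation is to freeze it and fit a linear predictor on top. On a large dataset it is cheaper to fit many predictors on small subsamples and average them. Averaging also regularizes. Patil and Du [24] and Du and Patil [11] showed that subsample size and ridge penalty can be traded against each other along explicit *paths* on which the limiting risk of the full ensemble is constant. One end of a path is ridge regression on all the data. The other is an ensemble of unpenalized interpolants, each fitted to as many points as the ridge fit has degrees of freedom.

The general result of [11] assumes that the sampling matrix is asymptotically free from the Gram matrix. Its examples are high-dimensional: linear features, and random or kernel features that can be linearized. Every observation then adds about the same amount of new information to a subsample, and a single scalar describes the implicit penalty.

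Data of low intrinsic dimension behave differently. A random subsample has close pairs and large holes, and the information added by an observation does not concentrate. Minimum-norm interpolation with the Laplace kernel or the neural tangent kernel (NTK) is inconsistent in this regime [5, 14, 25]. It is not clear that averaging such interpolants helps, or even that their risk is bounded.

We show that the paths survive up to constant factors, in finite samples and for each target function separately. Table 1 places the results among earlier ones.

**Table 1.** Results relating subsampling to ridge regularization.

| Features | Sampling | Ridgeless fits | Conclusion | Reference |
|---|---|---|---|---|
| linear | uniform | yes | equal limiting risks | [24] |
| free from the weights | general | yes | equal limiting risks | [11] |
| general | determinantal | yes | equal means | [10, 13] |
| kernel | data splitting | no | minimax rates | [28] |
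| general | uniform | yes | exact operator penalty | Theorem 1 |
| power law | uniform | yes | risk bounds for every target | Theorems 2, 4 |
| Sobolev, NTK; fixed $d$ | uniform | yes | matching risk bounds for every target | Theorem 5 |

### 1.1 Summary of results and paper outline

- *Implicit penalties.* In Section 3 we identify the penalty operator induced by subsampling and bound it by two multiplication operators (Theorem 1). Under a power-law condition, it is comparable to the scalar given by the path of [11] (Theorem 2). Sobolev kernels satisfy this condition (Proposition 3).

- *Risk along the path.* In Section 4 we bound the ensemble risk for power-law features (Theorem 4). Our main result, Theorem 5, gives matching bounds for Sobolev kernels without logarithmic factors or any smoothness assumption on the target.

- *Tuning and overfitting.* Tuning the subsample size is as good as tuning the ridge penalty, up to a constant (Corollary 6). Kernel interpolation overfits in a tempered way (Corollary 7). For smooth kernels, the risk bounds hold exactly when $d\ge3$ (Proposition 8).

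### 1.2 Related literature

*Subsampling and ensembles.* Exact asymptotics beyond ridge regression are available for Gaussian designs [17]. Observation-dependent effective weights appear in the replica calculation of [21] and, with logarithmic oversampling, in [23]. Determinantal sampling makes interpolation unbiased for ridge regression [10, 13], but it repels nearby points. Averaged kernel ridge fits attain minimax rates when each has an explicit penalty [28]. Closest to our ridgeless results are the rates for bagged nearest neighbors [2] and for averaged kernel interpolants on quasi-uniform subsets of a sphere [19]. Quasi-uniformity excludes the close pairs and holes that we must handle.

*Kernel learning curves.* Statistical physics predicts the risk of kernel regression from the spectrum [4, 26]. Proofs of these predictions use concentration properties of the features [7, 22]. Mallinar et al. [20] used the predictions to argue that power-law spectra give tempered overfitting. In fixed dimension, lower bounds are proved in [5, 14, 18, 25]. The upper bounds that we know for random designs lose growing factors or impose further conditions on the eigenfunctions [1, 8].

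*Techniques.* Adding one observation at a time is classical for Gaussian process learning curves [26]. A related use of Jensen's inequality occurs in the analysis of randomly pivoted Cholesky [9]. Lemma 9 is a standard consequence of polynomial approximation [12]. The main new steps are a ghost sample with negated labels, a self-bounding recursion for noise amplification, and a change of measure that fills holes in the design.

## 2 Preliminaries

Let $P$ be a distribution on $\mathcal X$, and let $\phi$ be a bounded measurable feature map into a separable Hilbert space $\mathcal H$. For $g\in\mathcal H$, write $g(x)=\langle g,\phi(x)\rangle$. This defines a map $J:\mathcal H\to L^2(P)$, and $\Sigma=JJ^*$ is the kernel integral operator. We observe $n$ independent copies of $(x,y)$, where
$$x\sim P,\qquad y=f(x)+\varepsilon,\qquad f\in L^2(P),\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E[\varepsilon^2\mid x]=\sigma^2 .$$

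The fit on a sample $S$ with penalty $\lambda>0$ is
$$\hat f_S=\arg\min_{g\in\mathcal H}\ \sum_{i\in S}(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2 .$$
For $\lambda=0$ it is the limit as $\lambda\downarrow0$, which in our settings is the minimum-norm interpolant. Draw $I_1,\dots,I_M$ independently and uniformly from the $k$-element subsets of the data. The excess risk of the ensemble is
$$\mathcal R(k,\lambda,M)=\mathbb E\Big\|\frac1M\sum_{m=1}^M\hat f_{I_m}-f\Big\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(P)$. We allow $M=\infty$. Full-data ridge regression has risk $\mathcal R(n,\lambda,1)$.

For $t>0$, define the degrees of freedom and the squared ridge bias by
$$\mathrm{df}(t)=\operatorname{tr}[\Sigma(\Sigma+t)^{-1}],\qquad \mathrm{df}_2(t)=\operatorname{tr}[\Sigma^2(\Sigma+t)^{-2}],\qquad B_f(t)=\|t(\Sigma+t)^{-1}f\|^2 .$$
The *path level* $\mu=\mu(k,\lambda)$ is the solution of
$$k=\mathrm{df}(\mu)+\lambda/\mu. \tag{1}$$
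If $(k,\lambda)$ and $(n,\lambda')$ have the same level and $\lambda'>0$, then $(1-\mathrm{df}(\mu)/n)(1-\lambda/\lambda')=1-k/n$. This is the subsampling path of [11], written with population degrees of freedom.

Let $\Phi_Sg=(g(x_i))_{i\in S}$ and $R_S=\lambda(\Phi_S^*\Phi_S+\lambda)^{-1}$. For $\lambda=0$, let $R_S$ be the projection onto $\ker\Phi_S$. Put
$$\kappa_S(x)=\lambda+\langle\phi(x),R_S\phi(x)\rangle .$$
This is the predictive variance of a Gaussian process with noise variance $\lambda$. We write $\kappa_l(x)$ when $S$ consists of $l$ independent draws from $P$. Its value at $\lambda=0$, denoted $\kappa^0_l(x)$, is the squared distance from $\phi(x)$ to the span of $l$ random feature vectors.

**Assumption A** (Power-law features). There are $\alpha>1$, $\theta>0$ and $C_0<\infty$ such that, for all $x$, all $t>0$ and all $l\ge0$:

(a) $\langle\phi(x),(J^*J+t)^{-1}\phi(x)\rangle\le C_0t^{-1/\alpha}$;

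(b) $\big(\mathbb E\,\kappa_l^0(x)^{-(1+\theta)}\big)^{1/(1+\theta)}\le C_0(l+1)^{\alpha-1}$.

Part (a) bounds ridge leverage scores. Part (b) says that a new feature vector is rarely much closer to the span of the sample than its typical distance. Neither part involves the labels or requires concentration.

Constants $c,C>0$ depend only on $(\alpha,\theta,C_0)$ or, for the Sobolev models below, on the kernel and $P$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 Implicit regularization paths

All ensembles with the same $(k,\lambda)$ have the same mean. Our first result describes this mean and does not need Assumption A. We identify a function on $\mathcal X$ with the operator of multiplication by it.

**Theorem 1** (Subsampling is ridge regression with an operator penalty). *Let $k\ge1$ and $\lambda\ge0$, and define*
$$w_k^-(x)=\sum_{l=0}^{k-1}\frac1{\mathbb E\,\kappa_l(x)},\qquad w_k^+(x)=2(k+1)\,\mathbb E\frac1{\kappa_{2k-1}(x)} .$$
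*Suppose that $w_k^+$ is bounded, which is automatic if $\lambda>0$. There is a self-adjoint operator $\Lambda_k$ on $L^2(P)$ such that, for a sample $S$ of size $k$ and every $f\in L^2(P)$,*
$$\mathbb E\hat f_S=\Sigma(\Sigma+\Lambda_k)^{-1}f,\qquad \frac1{w_k^+}\preceq\Lambda_k\preceq\frac1{w_k^-}.$$

Roughly, the implicit penalty at $x$ is the predictive variance at $x$ divided by $k$. Taking $P$ to be an empirical distribution gives a statement about bootstrapping any fixed feature matrix when $\lambda>0$. For power-law features, the two bounds have the same order.

**Theorem 2** (Paths for power-law features). *Under Assumption A, $\mathrm{df}(t)\asymp\mathrm{df}_2(t)\asymp t^{-1/\alpha}$ for $t\le1$. For all $k\ge1$, $\lambda\ge0$ and $f\in L^2(P)$, the level $\mu=\mu(k,\lambda)$ satisfies*
$$\mu\asymp k^{-\alpha}+\lambda/k,\qquad c\mu\preceq\Lambda_k\preceq C\mu,\qquad \|f-\mathbb E\hat f_S\|^2\asymp B_f(\mu).$$

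### 3.1 Examples of features

A *Sobolev model* of dimension $d$ and order $s>d/2$ consists of:

- a closed smooth $d$-dimensional Riemannian manifold $\mathcal X$, or a bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$;
- a distribution $P$ with density bounded above and away from zero;
- a kernel $K$ whose reproducing kernel Hilbert space $\mathcal H$ is $H^s(\mathcal X)$ with an equivalent norm.

Here $\phi(x)=K(x,\cdot)$. We do not assume that the kernel is stationary or that its eigenfunctions are bounded.

**Proposition 3** (Sobolev features). *A Sobolev model with $d\ge3$ or $s<d$ satisfies Assumption A with $\alpha=2s/d$.*

This covers all Matérn kernels for $d\ge3$. The Laplace kernel and the NTKs of deep fully connected ReLU networks on the sphere $\mathbb S^d$ have $s=(d+1)/2$ [3, 6, 14], so they are covered for $d\ge2$.

The constants in Theorem 2 cannot be replaced by $1+o(1)$. Take two disjoint copies of a Sobolev model on a manifold, with equal masses and kernel $K\oplus4K$. Interpolation ignores the factor $4$, so at $\lambda=0$ the penalty has the form $\Lambda\oplus4\Lambda$. Its condition number is at least $4$ for every $k$.

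## 4 Prediction risk along the paths

With $\mu=\mu(k,\lambda)$, define
$$\mathcal E(k,\lambda,M)=B_f(\mu)+\sigma^2\,\mathrm{df}_2(\mu)\Big(\frac1n+\frac1{kM}\Big).$$
Once $M\ge n/k$, this quantity is constant along a path up to a factor of two.

**Theorem 4** (Risk for power-law features). *Under Assumption A, for all $1\le k\le n$, $1\le M\le\infty$, $\lambda\ge0$, $\sigma\ge0$ and $f\in L^2(P)$,*
$$c\,\mathcal E\le\mathcal R\le C\,\mathcal E+C\Big(\frac kn+\frac1M\Big)\log^{2\alpha+2}(ek)\,B_f(\mu).$$

In particular, if $M\ge n/k\ge\log^{2\alpha+2}(ek)$, the ensemble risk is at most a constant times the risk of full-data ridge regression on the same path. For Sobolev models the last term can be removed.

**Theorem 5** (Risk equivalence in fixed dimension). *In a Sobolev model with $d\ge3$ or $s<d$, for all $1\le k\le n$, $1\le M\le\infty$, $\lambda\ge0$, $\sigma\ge0$ and $f\in L^2(P)$,*
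$$\mathcal R(k,\lambda,M)\asymp\mathcal E(k,\lambda,M).$$
*In particular, ensembles of interpolants satisfy*
$$\mathcal R(k,0,M)\asymp B_f(k^{-2s/d})+\sigma^2\Big(\frac kn+\frac1M\Big). \tag{2}$$

The constants do not depend on $f,\sigma,n,k,\lambda$ or $M$. The case $k=n$ therefore gives the learning curve of kernel ridge regression for every target and penalty, with or without noise. The risk is monotone in the conditional noise variance, so the upper bounds also hold when $\mathbb E[\varepsilon^2\mid x]\le\sigma^2$.

### 4.1 Optimal oracle tuning

We let $k=0$ denote the zero predictor.

**Corollary 6** (Subsampling can replace the penalty).

(i) *In the setting of Theorem 5, uniformly in $f$, $\sigma$ and $n$,*
$$\min_{0\le k\le n}\mathcal R(k,0,\lceil n/k\rceil)\asymp\inf_{\lambda\ge0}\mathcal R(n,\lambda,1).$$

(ii) *Under Assumption A, let $f=\Sigma^rf_0$ with $0<r\le1$. If $k=\lceil n^{1/(1+2r\alpha)}\rceil$ and $M\ge n/k$, then*
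$$\mathcal R(k,0,M)\le C_r(\|f_0\|^2+\sigma^2)\,n^{-2r\alpha/(1+2r\alpha)}.$$

In a Sobolev model, the range of $\Sigma^r$ is $H^\beta$ for $\beta=2rs\le s$. The rate in (ii) is then the minimax rate $n^{-2\beta/(2\beta+d)}$ [27]. It is attained by solving $\lceil n/k\rceil$ unregularized linear systems of size $k$.

### 4.2 Overfitting and the role of dimension

**Corollary 7** (Tempered overfitting). *In the setting of Theorem 5, for every $f\in L^2(P)$,*
$$c\sigma^2\le\liminf_{n\to\infty}\mathcal R(n,0,1)\le\limsup_{n\to\infty}\mathcal R(n,0,1)\le C\sigma^2 .$$
*If $f\ne0$ and $\sigma>0$, then $\mathcal R(k,0,M)\to0$ if and only if $k\to\infty$, $k/n\to0$ and $M\to\infty$.*

This confirms the prediction of [20], in expected risk, for these kernels. A power-law spectrum alone is not enough, however.

**Proposition 8** (Failure in low dimension). *In a Sobolev model with $d\le2$ and $s>d/2+1$, if $\sigma>0$, then $\mathcal R(k,0,M)=\infty$ for all $2\le k\le n$ and all $M$.*

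For $s>d/2+1$, the conclusion of Theorem 5 thus holds if and only if $d\ge3$. Two noisy observations at distance $\delta$ force a smooth interpolant to have size $1/\delta$, and $\delta^{-2}$ is locally integrable only when $d\ge3$. Close pairs have a similar effect on univariate ReLU networks [16].

## 5 Limitations and outlook

Our risk equivalences concern expected risk and hold up to constants. The equivalences of [11] are conditional on the data and asymptotically exact, under a much stronger hypothesis. It would be interesting to identify the limit of $k^\alpha\Lambda_k$ for stationary kernels, which we expect to involve interpolation on a Poisson process.

We do not know whether the logarithmic term in Theorem 4 is needed for general features. Our results also leave open the Sobolev models with $d=1$ and $1\le s\le3/2$, and those with $d=s=2$. Finally, all the arguments use the squared loss.

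---

# Appendix

Appendix A collects algebraic identities. Appendices B and C prove the results of Sections 3 and 4, and each ends with the technical lemmas it needs.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $f_S=(f(x_i))_{i\in S}$. The sample $S-i$ is $S$ with its $i$th point removed. Set
$$G_S=(\Phi_S\Phi_S^*+\lambda)^{-1},\qquad c_S(x,z)=\langle\phi(x),R_S\phi(z)\rangle,\qquad \Sigma_S=JR_SJ^* .$$
The error of the fit to noiseless labels is $e_S=f-\Phi_S^*G_Sf_S$, viewed as a function on $\mathcal X$. We use the scale
$$\tau=\tau(k,\lambda)=k^{-\alpha}+\lambda/k .$$
A tilde, as in $\tilde R_S$ or $\tilde\Sigma_S$, means that the penalty $\lambda$ is replaced by $k\tau$. Note that $k\tau\ge\lambda$ and $\tau\le\tau(k,k\tau)\le2\tau$.

## A Technical background

The functions $\mathrm{df}$, $\mathrm{df}_2$ and $B_f$ change by bounded factors when their argument does. The operator $R_S$ decreases when points are added and increases with $\lambda$.

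At $\lambda=0$, the hypothesis of Theorem 1 makes $2k$ random feature vectors almost surely linearly independent. So $G_S$ exists in all the cases we use. We have $\hat f_S=\Phi_S^*G_Sy_S$ and $R_S=I-\Phi_S^*G_S\Phi_S$. For every vector $b$,
$$b^\top G_Sb=\min\{\|v\|_{\mathcal H}^2+|\xi|^2:\ \Phi_Sv+\sqrt\lambda\,\xi=b\}, \tag{3}$$
and the minimizer has $v=\Phi_S^*G_Sb$.

Block inversion gives
$$(G_S)_{ii}=\frac1{\kappa_{S-i}(x_i)},\qquad \big((G_S)_{ji}\big)_{j\ne i}=-(G_S)_{ii}\,G_{S-i}\Phi_{S-i}\phi(x_i). \tag{4}$$
It also gives
$$(G_Sf_S)_i=\frac{e_{S-i}(x_i)}{\kappa_{S-i}(x_i)},\qquad f_S^\top G_Sf_S-f_{S-i}^\top G_{S-i}f_{S-i}=\frac{e_{S-i}(x_i)^2}{\kappa_{S-i}(x_i)}. \tag{5}$$

Let $S^+=S\cup Z$ and $a=G_{S^+}f_{S^+}$. The equations indexed by $S$ say that $a_S=G_S(f_S-\Phi_S\Phi_Z^*a_Z)$. Hence the noiseless fits on $S^+$ and $S$ differ by $R_S\Phi_Z^*a_Z$. By (5),
$$e_S(x)=e_{S^+}(x)+\sum_{z\in Z}c_S(x,z)\,\frac{e_{S^+-z}(z)}{\kappa_{S^+-z}(z)} . \tag{6}$$

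Finally, for a positive, bounded, invertible operator $\Omega$ on $L^2(P)$,
$$\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\langle f-Jg,\Omega(f-Jg)\rangle\Big\}=\langle f,(\Sigma+\Omega^{-1})^{-1}f\rangle, \tag{7}$$
with minimizer $J^*(\Sigma+\Omega^{-1})^{-1}f$.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

For a sample $S$ of size $l\le k$, define the quadratic form $a_l(f)=\mathbb E[f_S^\top G_Sf_S]$. We bound it from both sides.

*Upper bound by a ghost sample.* Let $l\ge1$. Fix $g\in\mathcal H$ and put $r=f-g$. Let $S'$ be an independent copy of $S$. On the combined sample, use the labels $b=(r_S,-r_{S'})$, and write $G=G_{S\cup S'}$. Put
$$D=\mathbb E[r(x_1)^2G_{11}],\qquad O=\mathbb E[r(x_1)r(x_2)G_{12}].$$
By (4), $D=\int r^2\,\mathbb E[1/\kappa_{2l-1}]\,dP<\infty$, and $|O|\le D$ because $G\succeq0$. Exchangeability gives
$$\mathbb E\,b^\top Gb=2l(D-O),\qquad 0\le\mathbb E\,r_{S\cup S'}^\top G\,r_{S\cup S'}=2l\big(D+(2l-1)O\big).$$
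Therefore
$$\mathbb E\,b^\top Gb\le\frac{4l^2}{2l-1}D\le\int w_l^+r^2\,dP .$$

Let $(v,\xi)$ solve (3) on the combined sample with labels $b$. Exchanging $S$ and $S'$ changes $v$ to $-v$, so $\mathbb Ev=0$. The pair $(g+v,\xi_S)$ is feasible in (3) for the labels $f_S$ on $S$. Hence
$$a_l(f)\le\mathbb E\big[\|g+v\|_{\mathcal H}^2+|\xi|^2\big]\le\|g\|_{\mathcal H}^2+\int w_l^+(f-g)^2\,dP .$$
Minimizing over $g$ with (7), we find that $a_l(f)=\langle f,A_lf\rangle$ for an operator satisfying
$$0\preceq A_l\preceq(\Sigma+1/w_l^+)^{-1}. \tag{8}$$

*The mean.* For $g\in\mathcal H$ we have $\langle g,\hat f_S\rangle=g_S^\top G_Sy_S$. The fit is integrable, since $\|\hat f_S\|_{\mathcal H}^2\le y_S^\top G_Sy_S$. Taking expectations gives
$$\mathbb E\hat f_S=J^*A_lf,\qquad \mathbb ER_S=I-J^*A_lJ. \tag{9}$$
In particular, $\mathbb Ee_S=f-\Sigma A_lf$.

*Lower bound by induction.* Put $\omega_l=1/\mathbb E\kappa_l$, which is bounded above and away from zero. Apply (5), and then the Cauchy–Schwarz inequality at each fixed $x$:
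$$a_{l+1}(f)-a_l(f)=\int\mathbb E\frac{e_S(x)^2}{\kappa_S(x)}\,dP(x)\ge\int\omega_l\,(f-\Sigma A_lf)^2\,dP. \tag{10}$$

Start from $A_0=\Omega_0=0$. Suppose that $a_l(f)$ is the minimum in (7) for $\Omega=\Omega_l$, attained at $J^*A_lf$. Use this point as a competitor for $\Omega=\Omega_l+\omega_l$. By (10), its value is at most $a_{l+1}(f)$. Thus
$$A_{l+1}\succeq\big(\Sigma+(\Omega_l+\omega_l)^{-1}\big)^{-1}.$$
So $A_{l+1}$ is invertible. Together with (8), this shows that $\Lambda_{l+1}:=A_{l+1}^{-1}-\Sigma$ satisfies
$$1/w_{l+1}^+\preceq\Lambda_{l+1}\preceq(\Omega_l+\omega_l)^{-1}.$$
The induction continues with $\Omega_{l+1}=\Lambda_{l+1}^{-1}\succeq\Omega_l+\omega_l$. It ends with $\Omega_k\succeq w_k^-$, and (9) gives the formula for the mean. ∎

### B.2 Proof of Theorem 2

Integrating Assumption A(a) gives $\mathrm{df}(t)\le C_0t^{-1/\alpha}$. Taking $t=\|\Sigma\|$ shows that $\|\Sigma\|\le C$. Then (a) at $t=1$ gives $\|\phi(x)\|_{\mathcal H}\le C$.

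*Lower bound on the penalty.* Since $\kappa_l\ge\max(\lambda,\kappa_l^0)$, part (b) gives
$$\big(\mathbb E\,\kappa_l(x)^{-(1+\theta)}\big)^{1/(1+\theta)}\le\frac C{k\tau}\qquad(l<2k). \tag{11}$$
So Theorem 1 applies, and $\Lambda_k\succeq c\tau$.

*Upper bound on the penalty.* If $\Lambda_l\preceq b$ for a scalar $b$, then (9) gives $\mathbb ER_S\preceq b(J^*J+b)^{-1}$ for a sample of size $l$. Consequently,
$$\mathbb E\kappa_l\le\lambda+C_0b^{1-1/\alpha},\qquad \mathbb E\Sigma_S\preceq b,\qquad \mathbb E\operatorname{tr}\Sigma_S\le C_0b^{1-1/\alpha}. \tag{12}$$
For a large constant $C_1\ge1$, define $t_0=0$ and
$$t_{l+1}=t_l+\big(\lambda+C_1(1+t_l)^{1/\alpha-1}\big)^{-1}.$$
Then $w_l^-\ge t_l$ by induction, using Theorem 1, (12) and $\kappa_l\le\lambda+C$. Since $t_{l+1}\le2(1+t_l)$,
$$k=\sum_{l<k}(t_{l+1}-t_l)\big(\lambda+C_1(1+t_l)^{1/\alpha-1}\big)\le\lambda t_k+2C_1\int_0^{t_k}t^{1/\alpha-1}dt .$$
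One of the two terms on the right is at least $k/2$. Hence $\Lambda_k\preceq1/t_k\le C\tau$.

*Degrees of freedom.* At $\lambda=0$, the projection $I-R_S$ has rank $k$. By (9),
$$k=\operatorname{tr}(J^*A_kJ)\le\mathrm{df}(ck^{-\alpha}).$$
It follows that $\mathrm{df}(t)\asymp t^{-1/\alpha}$ for $t\le1$. For $0<\delta<1$, separating the eigenvalues below and above $\delta t$ gives
$$\mathrm{df}(t)\le2\delta\,\mathrm{df}(\delta t)+2\delta^{-1}\mathrm{df}_2(t).$$
As $\alpha>1$, a small constant $\delta$ makes the first term at most $\mathrm{df}(t)/2$. So $\mathrm{df}_2(t)\asymp\mathrm{df}(t)$ for $t\le1$. Both terms in (1) are at most $k$ and one is at least $k/2$, which yields $\mu\asymp\tau$.

*Bias.* Let $E=(\Sigma+\Lambda_k)^{-1}(\Sigma+\mu)$. Both
$$E=I+(\Sigma+\Lambda_k)^{-1}(\mu-\Lambda_k)\quad\text{and}\quad E^{-1}=I+(\Sigma+\mu)^{-1}(\Lambda_k-\mu)$$
have norm at most $C$. With $T=\Sigma(\Sigma+\Lambda_k)^{-1}$, we have $f-Tf=\Lambda_kE(\Sigma+\mu)^{-1}f$ and $T^*=E(\Sigma+\mu)^{-1}\Sigma$. Therefore
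$$\|f-Tf\|^2\asymp B_f(\mu),\qquad \|T\|_{\mathrm{HS}}^2\asymp\mathrm{df}_2(\mu). \tag{13}$$
∎

### B.3 Proof of Proposition 3

*Part (a).* Average the inequality of Lemma 9 over the points $z_i$. This gives
$$g(x)^2\le C\rho^{-d}\big(\rho^{2s}\|g\|_{\mathcal H}^2+\|g\|^2\big).$$
The left side of (a) equals $\sup_g g(x)^2/(\|g\|^2+t\|g\|_{\mathcal H}^2)$. Taking $\rho=t^{1/(2s)}$ proves (a) for $t\le\rho_0^{2s}$. For larger $t$, use the bound $C/t$.

*Part (b).* We use
$$1/\kappa_S^0(x)=\min\{\|g\|_{\mathcal H}^2:\ g(x)=1,\ g_S=0\}.$$
Put $h=c(l+1)^{-1/d}$. Work in coordinates $\zeta$ centered at $x$ and rescaled by $1/h$. Fix a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$.

For a sample point $\zeta_j$ in the unit ball, both of the functions
$$\chi(\zeta)\big(1-\langle\zeta,\zeta_j\rangle/|\zeta_j|^2\big)\qquad\text{and}\qquad\chi(\zeta/|\zeta_j|)$$
equal $1$ at the origin and vanish at $\zeta_j$. Their norms in $H^s(\mathbb R^d)$ are at most $C|\zeta_j|^{-1}$ and $C|\zeta_j|^{d/2-s}$, respectively. Let $p_j$ be the one with smaller norm, and put $\gamma=\min(1,s-d/2)$.

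The function $\chi\prod_jp_j$ is feasible. Since $s>d/2$, the space $H^s(\mathbb R^d)$ satisfies $\|uv\|_{H^s}\le C\|u\|_{H^s}\|v\|_{H^s}$. Undoing the scaling gives
$$1/\kappa_S^0(x)\le Ch^{d-2s}\prod_{j:\,|\zeta_j|<1}C|\zeta_j|^{-2\gamma}.$$
The hypothesis of the proposition says that $2\gamma<d$. Choose $\theta>0$ with $2\gamma(1+\theta)<d$. By independence,
$$\mathbb E\,\kappa_l^0(x)^{-(1+\theta)}\le(Ch^{d-2s})^{1+\theta}\Big(1+Ch^d\int_{|\zeta|<1}|\zeta|^{-2\gamma(1+\theta)}d\zeta\Big)^l .$$
The last factor is bounded because $lh^d\le C$, and $h^{d-2s}\asymp(l+1)^{\alpha-1}$. ∎

### B.4 Technical lemma

In a Sobolev model, let $\mathcal Q_\rho$ be the family of balls of radius $\rho$ in $\mathcal X$ centered at a maximal $\rho/2$-separated set.

**Lemma 9** (Local sampling inequality). *There are constants $\rho_0>0$ and $D_0$ such that the following holds for $\rho\le\rho_0$. The cover $\mathcal Q_\rho$ has bounded overlap, and $P(Q)\le C\rho^d$ for $Q\in\mathcal Q_\rho$. Each $Q$ contains coordinate balls $U_{Q,1},\dots,U_{Q,D_0}$ of radius $c\rho$. There are seminorms with $\sum_Q|g|_Q^2\le C\|g\|_{\mathcal H}^2$ such that*
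$$\sup_Qg^2\le C\rho^{2s-d}|g|_Q^2+C\sum_{i=1}^{D_0}g(z_i)^2\qquad\text{for all }g\in\mathcal H,\ z_i\in U_{Q,i}.$$

*Proof.* Use a finite atlas for a manifold, or a bounded extension operator for a Lipschitz domain. In coordinates, $Q$ lies in a Euclidean ball $Q'$ of radius $C\rho$. It also contains a ball of radius $c\rho$; for a domain, this is the cone condition. Comparing volumes gives bounded overlap of the sets $Q$ and $Q'$. Let $|g|_Q$ be the Sobolev–Slobodeckij seminorm of order $s$ on $Q'$. Bounded overlap gives the bound on $\sum_Q|g|_Q^2$.

By the Bramble–Hilbert lemma [12], Sobolev embedding and scaling, there is a polynomial $p$ of degree less than $s$ with
$$\sup_{Q'}|g-p|\le C\rho^{s-d/2}|g|_Q .$$
Fix a set of $D_0$ points in the open unit ball that is unisolvent for these polynomials. All sufficiently small perturbations of it are unisolvent, with uniformly bounded Lagrange polynomials. Place a scaled copy in the inner ball of $Q$, and let the $U_{Q,i}$ be small balls around its points. Then $\sup_{Q'}|p|\le C\max_i|p(z_i)|$, and the triangle inequality finishes the proof. ∎

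## C Proofs for Section 4

Throughout, $B=B_f(\tau)\asymp B_f(\mu)$. For a sample $S$ of size $k$ and an independent $x\sim P$, define the noise amplification and the sample norm by
$$\nu_k=\mathbb E|G_S\Phi_S\phi(x)|^2,\qquad \|v\|_S^2=\tau\|v\|_{\mathcal H}^2+\frac1k|v_S|^2=\tau\langle v,\tilde R_S^{-1}v\rangle .$$

### C.1 Proof of Theorem 4

*Reduction to one fit.* Let $V_M$ be the variance of the $M$-ensemble, as a random element of $L^2(P)$. Conditioning on the data gives
$$\mathcal R=\|f-Tf\|^2+V_M,\qquad V_M=V_\infty+(V_1-V_\infty)/M .$$
The full ensemble is a U-statistic of order $k$, so Hoeffding's variance inequality [15] gives $V_\infty\le(k/n)V_1$. Also $V_1\le\mathbb E\|e_S\|^2+\sigma^2\nu_k$. By (13) and Lemma 11,
$$\mathcal R\le C\mathcal E+\Big(\frac kn+\frac1M\Big)\mathbb E\|e_S\|^2. \tag{14}$$

*The noiseless error.* Let $L=\|\tilde\Sigma_S\|/\tau$, so that $\|v\|^2\le L\|v\|_S^2$ for $v\in\mathcal H$. Take $r$ and $Y$ from Lemma 12. Since $\Sigma_S\preceq\tilde\Sigma_S$, that lemma gives
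$$\|e_S\|^2\le C(B+L^2B+LY).$$
If $k=1$, then $L\le C$ and hence $\mathbb E\|e_S\|^2\le CB$.

For $k\ge2$, let $L_i=\|\tilde\Sigma_{S-i}\|/\tau$. This is independent of $x_i$, and $L_i\ge L$. Lemma 10 gives $\mathbb P(L_i>Cm^{\alpha+1})\le Ck2^{-m}$. Taking $L_0=C\log^{\alpha+1}(ek)$ with $C$ large, we obtain
$$\mathbb EL^2\le CL_0^2,\qquad \big(\mathbb E[L_i^{q}\mathbf 1_{L_i>L_0}]\big)^{1/q}\le C/k\quad\text{for }q=1+1/\theta .$$
Positivity of $G_S$ implies
$$Y\le\sum_ir(x_i)^2\big(k\tau(G_S)_{ii}+1\big).$$
Condition on $x_i$, and apply Hölder's inequality with (4) and (11). This gives $\mathbb E[LY\mathbf 1_{L>L_0}]\le CB$. Since $\mathbb EY\le CB$, we conclude that $\mathbb E\|e_S\|^2\le CL_0^2B$. With (14), this proves the upper bound.

*Lower bound.* By (13), we may assume $\sigma>0$. For orthonormal functions $\psi_j\in L^2(P)$, the random variables
$$\xi_j=(\sigma\sqrt n)^{-1}\sum_{i\le n}\varepsilon_i\psi_j(x_i)$$
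are centered and orthonormal. The full ensemble $\bar f$ is linear in the labels, so $\mathbb E[\bar f\xi_j]=\sigma n^{-1/2}T\psi_j$. Bessel's inequality gives $V_\infty\ge\sigma^2\|T\|_{\mathrm{HS}}^2/n$. The same argument on one subsample gives $V_1\ge\sigma^2\|T\|_{\mathrm{HS}}^2/k$. Now use $V_M\ge\max(V_\infty,V_1/M)$ and (13). ∎

### C.2 Proof of Theorem 5

By Proposition 3, Theorem 4 and (14), it is enough to prove that
$$\mathbb E\|e_S\|^2\le CB. \tag{15}$$
Formula (2) then follows from Theorem 2. We first control the error in well-sampled regions. We then show that a hole becomes much more likely after a fixed number of points are put into it, while the error changes in a controlled way.

*Good cells.* Put $h=\tau^{1/(2s)}$ and $N=\lfloor kh^d\rfloor$, so that $N\ge1$. If $N\ge2$, then $\tau\ge2k^{-\alpha}$, and hence
$$\lambda\ge k\tau/2\ge h^{2s-d}. \tag{16}$$

Let $\rho_j=2^jh$, and let $j_*$ be the least $j\ge0$ with $\rho_j>\rho_0$. The cells of level $j<j_*$ are the members of $\mathcal Q_{\rho_j}$. The only cell of level $j_*$ is $\mathcal X$. Each cell $Q$ of level $j<j_*$ lies in a cell $Q^+$ of level $j+1$, which we fix.

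Call $Q$ *good* if each ball $U_{Q,i}$ contains at least $N$ sample points. The top cell is always good. Adding points preserves goodness. Let $\mathcal G_j(S)$ be the union of the good cells of level $j$.

On a good cell of level $j<j_*$, average Lemma 9 over the sample points in the balls $U_{Q,i}$. This gives
$$\sup_Qg^2\le C2^{(2s-d)j}h^{-d}\Big(\tau|g|_Q^2+\frac1k\sum_{x_i\in Q}g(x_i)^2\Big).$$
Since $c_S(x,x)\le\tilde c_S(x,x)=\tau\sup_gg(x)^2/\|g\|_S^2$, we obtain
$$c_S(x,x)\le C\rho_j^{2s-d}\ \text{ on }\mathcal G_j(S),\qquad \int_{\mathcal G_j(S)}g^2\,dP\le C2^{2sj}\|g\|_S^2. \tag{17}$$
At level $j_*$, both bounds hold because $\phi$ is bounded.

Fix an integer $m$ with $d(m-1)>6s$. Let $S'$ be an independent sample of size $k+l$, where $0\le l\le m$, and keep the same cells and the same $N$. Then $k+l\asymp k$ and $\tau(k+l,\lambda)\asymp\tau$. So the second bound in (17) and Lemma 12 give
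$$\mathbb E\int_{\mathcal G_j(S')}e_{S'}^2\,dP\le C2^{2sj}B. \tag{18}$$

*Decomposition.* For any $x$, start from a cell of level $0$ containing $x$ and follow parents until the first good cell. This shows that
$$\|e_S\|^2\le\int_{\mathcal G_0(S)}e_S^2\,dP+\sum_{j<j_*}\ \sum_{Q\text{ of level }j}\ \sum_{i\le D_0}\mathbf 1_{\mathcal B_{Q,i}}\int_Qe_S^2\,dP, \tag{19}$$
where $\mathcal B_{Q,i}$ is the event that $Q^+$ is good and $U_{Q,i}$ contains fewer than $N$ sample points.

*Filling a hole.* Fix $Q$ of level $j$ and an index $i$. Write $U=U_{Q,i}$ and $\mathcal B=\mathcal B_{Q,i}$. Choose balls $W_1,\dots,W_m\subset U$, each of mass at least $c\rho_j^d$, at distance at least $c\rho_j$ from one another and from the complement of $U$. Draw $z_a$ from $P$ conditioned on $W_a$, independently. Put $Z=\{z_1,\dots,z_m\}$ and $S^+=S\cup Z$.

On $\mathcal B$, (17) gives $|c_S(x,z_a)|\le C\rho_j^{2s-d}$ for $x\in Q$. We also have
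$$\kappa_{S^+-z_a}(z_a)\ge ch^{2s-d}.$$
For $N\ge2$, this follows from (16). For $N=1$, the ball $U$ contains no point of $S$. Then $z_a$ is at distance at least $ch$ from all other points of $S^+$, and a bump function of that width gives the bound.

By (6), on $\mathcal B$,
$$\int_Qe_S^2\,dP\le2\int_Qe_{S^+}^2\,dP+C2^{4sj}\rho_j^d\sum_{a=1}^me_{S^+-z_a}(z_a)^2 .$$
Define the symmetric function
$$F_Q(S')=\mathbf 1\{Q^+\text{ is good for }S'\}\int_Qe_{S'}^2\,dP .$$
Integrate the $a$th term over $z_a$, whose density with respect to $P$ is at most $C\rho_j^{-d}\mathbf 1_Q$. Since $Q^+$ stays good when points are added,
$$\mathbb E\Big[\mathbf 1_{\mathcal B}\int_Qe_S^2\,dP\Big]\le C2^{4sj}\sum_{Z'}\mathbb E\big[\mathbf 1\{|S\cap U|<N\}F_Q(S\cup Z')\big]. \tag{20}$$
Here $Z'$ ranges over $Z$ and the $m$ sets $Z-z_a$.

*Change of measure.* Let $l=|Z'|\in\{m-1,m\}$. The law of $Z'$ has density at most $C\rho_j^{-dl}\mathbf 1_{U^l}$ with respect to $P^l$. Consider an independent sample $S'$ of size $k+l$ with fewer than $N+l$ points in $U$. Given its unordered set of points, the probability that its last $l$ points all lie in $U$ is at most $((N+l)/k)^l$. Therefore
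$$\mathbb E\big[\mathbf 1\{|S\cap U|<N\}F_Q(S\cup Z')\big]\le C\Big(\frac{N+l}{k\rho_j^d}\Big)^l\,\mathbb EF_Q(S')\le C2^{-d(m-1)j}\,\mathbb EF_Q(S'),$$
where we used $1\le N\le kh^d$.

By bounded overlap and (18), the sum of $\mathbb EF_Q(S')$ over the cells of level $j$ is at most $C2^{2sj}B$. Substituting into (19) and (20) gives
$$\mathbb E\|e_S\|^2\le CB\sum_{j\ge0}2^{(6s-d(m-1))j}\le CB .$$
This proves (15). ∎

### C.3 Proofs of Corollaries 6 and 7

As $\lambda$ ranges over $[0,\infty)$, the level $\mu(n,\lambda)$ ranges over $[\mu(n,0),\infty)$. This interval contains the levels $\mu(k,0)\asymp k^{-\alpha}$ for $1\le k\le n$. Every point of $[\mu(n,0),\mu(1,0)]$ is within a constant factor of one of them.

For larger levels, $B_f(\mu)\ge c\|f\|^2$. Here $\|f\|^2$ is both the risk of the zero predictor and the limit of $\mathcal E(n,\lambda,1)$ as $\lambda\to\infty$. Theorem 5 now gives Corollary 6(i).

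For part (ii), use $B_f(\mu)\le\mu^{2r}\|f_0\|^2$ in Theorem 4. The coefficient of $B_f(\mu)$ in its last term is at most $C_r$. So
$$\mathcal R\le C_r\big(k^{-2r\alpha}\|f_0\|^2+\sigma^2k/n\big).$$

In a Sobolev model, $\mathcal H$ is dense in $L^2(P)$, so $\Sigma$ is injective and $B_f(t)\to0$ as $t\to0$. For $f\ne0$, the function $B_f$ is positive and increasing. Corollary 7 follows from (2). ∎

### C.4 Proof of Proposition 8

By Jensen's inequality, it suffices to take $M=\infty$. For $I\ni1$, let $u_I$ be the minimum-norm interpolant on $I$ with value $1$ at $x_1$ and $0$ at the other points. Conditional on the design, the risk is at least
$$\sigma^2\binom nk^{-2}\Big\|\sum_{I\ni1}u_I\Big\|^2 .$$

Fix distinct points $x_1,x_3,\dots,x_n$. In this proof, constants may depend on them and on $n$. Let $x_2$ be at a small distance $\delta$ from $x_1$, and put $u=\sum_{I\supset\{1,2\}}u_I$. The other terms of the sum do not depend on $x_2$.

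A fixed bump function at $x_1$, multiplied by an affine function, gives $\|u_I\|_{\mathcal H}\le C/\delta$. Hence $\|u\|_{\mathcal H}\le C/\delta$. On the other hand, $u(x_1)-u(x_2)\ge1$, so $\mathrm{Lip}(u)\ge1/\delta$.

Since $s>d/2+1$, the space $\mathcal H$ embeds compactly in the Lipschitz functions. By Ehrling's lemma, for every $\eta>0$,
$$\mathrm{Lip}(u)\le\eta\|u\|_{\mathcal H}+C_\eta\|u\| .$$
A small $\eta$ gives $\|u\|\ge c/\delta$. The conditional risk is therefore at least $c\sigma^2\delta^{-2}$ for small $\delta$. Its integral over $x_2$ diverges when $d\le2$. ∎

### C.5 Technical lemmas

In these lemmas, Assumption A holds and $S$ is a sample of size $k$.

**Lemma 10** (Few directions have large posterior variance). *For every integer $m\ge1$, the expected number of eigenvalues of $\Sigma_S$ above $Cm^{\alpha+1}\tau$ is at most $C2^{-m}\tau^{-1/\alpha}$. Consequently, $\mathbb E\operatorname{tr}\Sigma_S^q\le C_q\tau^{q-1/\alpha}$ for $q\ge1$.*

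*Proof.* If $m>k$, the threshold exceeds $\|\Sigma\|$ and there is nothing to prove. Otherwise, take disjoint blocks $S_1,\dots,S_m\subset S$ of size $\lfloor k/m\rfloor$. By Theorem 2, (12) holds for each block with $b=Cm^\alpha\tau$.

Let $X_j=\Sigma_{S_1\cup\dots\cup S_j}$, and let $\Pi_j$ be its spectral projection for the eigenvalues above $2jb$. By (12), $\mathbb E\operatorname{tr}\Pi_1\le C\tau^{-1/\alpha}$. Write
$$X_{j+1}=X_{j+1}^{1/2}\Pi_jX_{j+1}^{1/2}+X_{j+1}^{1/2}(I-\Pi_j)X_{j+1}^{1/2}.$$
The second term has norm at most $2jb$, because $X_{j+1}\preceq X_j$. By Weyl's inequality, $\operatorname{tr}\Pi_{j+1}$ is at most the number of eigenvalues of the first term above $2b$. Hence
$$\operatorname{tr}\Pi_{j+1}\le\frac{\operatorname{tr}(\Pi_jX_{j+1})}{2b}\le\frac{\operatorname{tr}(\Pi_j\Sigma_{S_{j+1}})}{2b}.$$
The block $S_{j+1}$ is independent of $\Pi_j$, so $\mathbb E\operatorname{tr}\Pi_{j+1}\le\frac12\mathbb E\operatorname{tr}\Pi_j$. As $\Sigma_S\preceq X_m$, the first claim follows.

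For the second claim, the eigenvalues below $C\tau$ contribute at most $(C\tau)^{q-1}\mathbb E\operatorname{tr}\Sigma_S$, which (12) controls. For the others, sum the first claim over $m$. ∎

**Lemma 11** (Noise amplification). *For all $k\ge1$ and $\lambda\ge0$, we have $\nu_k\le C\,\mathrm{df}_2(\mu)/k$.*

*Proof.* Put $\Gamma=\Phi_S^*\Phi_S$. Then
$$\nu_k=\mathbb E\operatorname{tr}[J\Gamma(\Gamma+\lambda)^{-2}J^*],$$
where $\Gamma(\Gamma+\lambda)^{-2}$ means $\Gamma^\dagger$ at $\lambda=0$.

If $\lambda\ge k$, then $\nu_k\le k\operatorname{tr}(\Sigma^2)/\lambda^2\le C\,\mathrm{df}_2(\mu)/k$. If $k^{1-\alpha}\le\lambda\le k$, then (12) gives
$$\nu_k\le\mathbb E\operatorname{tr}\Sigma_S/\lambda\le C\tau^{-1/\alpha}/k\le C\,\mathrm{df}_2(\mu)/k .$$
For smaller $\lambda$ we have $\mathrm{df}_2(\mu)\asymp k$. Since $\nu_k$ decreases with $\lambda$, it remains to show that $\sup_k\nu_k\le C$ at $\lambda=0$.

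Now $\tau=k^{-\alpha}$. Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)=1+\theta$, and put $q=1+1/\eta$. By functional calculus,
$$\Gamma^\dagger\preceq\tilde R_S^{1/2}\big(\Gamma^\dagger+(k\tau)^{-1}\big)\tilde R_S^{1/2}.$$
The operators $\Gamma^\dagger$ and $G=G_S$ have the same nonzero eigenvalues. So do $\tilde R_S^{1/2}J^*J\tilde R_S^{1/2}$ and $\tilde\Sigma_S$. Hölder's inequality for Schatten norms and Lemma 10 give
$$\nu_k\le C+Ck^{1/q-\alpha}\big(\mathbb E\operatorname{tr}G^{1+\eta}\big)^{1/(1+\eta)}. \tag{21}$$

Let $u=G_{S-i}\Phi_{S-i}\phi(x_i)$, so that $\mathbb E|u|^2=\nu_{k-1}$. By (4), $(G^2)_{ii}=G_{ii}^2(1+|u|^2)$. Hölder's inequality for the spectral measure of $G$ yields
$$(G^{1+\eta})_{ii}\le G_{ii}^{1-\eta}\big((G^2)_{ii}\big)^\eta=G_{ii}^{1+\eta}(1+|u|^2)^\eta .$$
Take expectations, and use Hölder's inequality once more with Assumption A(b):
$$\mathbb E(G^{1+\eta})_{ii}\le\big(\mathbb E\,G_{ii}^{1+\theta}\big)^{1-\eta}(1+\nu_{k-1})^\eta\le(C_0k^{\alpha-1})^{1+\eta}(1+\nu_{k-1})^\eta .$$
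When this is substituted into (21), the powers of $k$ cancel. We are left with
$$\nu_k\le C+C(1+\nu_{k-1})^{1/2}.$$
Since $\nu_0=0$, the sequence is bounded. ∎

**Lemma 12** (Error in the sample norm). *Let $r=\tau(\Sigma+\tau)^{-1}f$, so that $\|r\|^2=B$, and let $Y=\tau\,r_S^\top G_Sr_S+|r_S|^2/k$. Then $e_S=r+v$ for some $v\in\mathcal H$ with*
$$\|v\|_S^2\le2\tau^{-1}\langle r,\Sigma_Sr\rangle+2Y .$$
*Moreover, $\mathbb EY\le CB$ and $\mathbb E\|v\|_S^2\le CB$.*

*Proof.* Put $g=J^*r/\tau$. Then $f=g+r$, and so $e_S=r+v$ with
$$v=R_Sg-\Phi_S^*G_Sr_S .$$
If $\lambda>0$, then $1/k\le\tau/\lambda$, which gives
$$\|R_Sg\|_S^2\le\tau\langle g,R_Sg\rangle=\tau^{-1}\langle r,\Sigma_Sr\rangle .$$
The same bound holds at $\lambda=0$, because $\Phi_SR_S=0$.

The element $\Phi_S^*G_Sr_S$ has squared $\mathcal H$-norm at most $r_S^\top G_Sr_S$. Its vector of values on $S$ has length at most $|r_S|$. Its squared sample norm is therefore at most $Y$, which proves the first claim.

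Finally, Theorem 2 gives $\mathbb EY=\tau\langle r,A_kr\rangle+\|r\|^2\le CB$, and (12) gives $\mathbb E\Sigma_S\preceq C\tau$. ∎
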